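# One-Sided Mistakes Can Make Cooperation Stable Against All Mutants, but Only in Groups of Three or More

Claude

*Autonomous unpublished manuscript*

## Abstract

Choi and Huhh (2021) showed that threshold strategies in a repeated $n$-person public goods game can become evolutionarily stable against one another when intended contributions sometimes fail. This study asks how far that conclusion extends when mutants may use any strategy. We keep their environment, in which mistakes are one-sided and unnoticed and only the number of contributions is observed. Strategies that no co-player could tell apart are identified. We first prove three limits. Without mistakes, no strategy is evolutionarily stable. In groups of two, none is stable at any mistake rate. In groups of any size, no pure strategy is stable, and neither is any strategy that conditions only on the observed numbers. We then construct a strategy that is evolutionarily stable against all mutants when $n\ge3$ and the benefit-cost ratio lies strictly between $n/(n-1)$ and $n$. It requires a probability of repetition close to 1 and, given that probability, a small positive mistake rate. Its payoff tends to that of full cooperation as mistakes become rare.

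**Keywords**: Evolutionary stability; Repeated public goods game; One-sided mistakes; Private strategies; War of attrition

**JEL Classification**: C73, H41

## 1 Introduction

Repetition can make cooperation an equilibrium of a social dilemma, but an equilibrium need not be evolutionarily stable. A mutant that differs from the incumbent only in situations that never arise earns the incumbent's payoff and can spread by drift. For the two-person prisoner's dilemma without mistakes, Boyd and Lorberbaum (1987) ruled out the stability of pure strategies, Farrell and Ware (1989) that of finite mixtures, and Lorberbaum (1994) that of fully random strategies. Yao (1996) extended the result on finite mixtures to $n$ players. García and van Veelen (2016) showed how neutral mutants lead a population out of equilibrium.

The known remedy is noise. If each action can be played in place of the other by accident, then every history occurs, and a strategy that is a strict best reply to itself after every history is evolutionarily stable (Boyd, 1989; see Yao, 1996, for $n$ players and Selten, 1983, for vanishing noise). This argument needs accidental cooperation as well as accidental defection.

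Choi and Huhh (2021) study a weaker kind of noise in the model of Joshi (1987) and Boyd and Richerson (1988). An attempt to contribute may fail, but nobody contributes by accident. They show that such mistakes can make each of the threshold strategies $T_1,\dots,T_{n-1}$ evolutionarily stable. Their mutants, however, are the other threshold strategies.

There is reason to doubt that anything similar holds for unrestricted mutants. Once all members of a group have decided to defect, no mistake can happen. Their reaction to an unexpected contribution is never tested, and drift returns. To avoid this, a strategy must leave somebody contributing with positive probability in every situation, and among identical players this calls for randomization. But a randomizing strategy has alternative best replies, including mutants that use their random choices to recognize one another (Robson, 1990) or to divide roles. We know of no earlier work that decides whether a strategy can survive both threats under one-sided mistakes.

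In this paper we show that it can, and that three players are needed. Section 2 sets up the game and shows that no strategy is stable without mistakes, for any group size. Section 3 shows that mistakes cannot stabilize a pure strategy, a strategy that conditions only on the observed numbers, or any strategy at all in groups of two. Section 4 contains the main result. If $n\ge3$ and $n-1$ players gain from cooperating among themselves, then for a high probability of repetition and sufficiently rare mistakes there is a nearly fully cooperative strategy that is stable against every mutant.

Some of the ingredients are borrowed. Lemma 2(c) adapts the argument of Selten (1980) that a stable strategy cannot randomize in a role that no opponent shares. The construction uses a war of attrition (Maynard Smith, 1974) to decide who supplies a public good, as in Bliss and Nalebuff (1984). Its players condition on their own past choices, like those of Kandori and Obara (2006).

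## 2 An $n$-Person Public Goods Game with Unrestricted Strategies

### 2.1 Strategies and stability

Groups of $n\ge2$ are drawn at random from an infinite population. In each round every member *intends* either $C$ or $D$. An intended $C$ results in a contribution with probability $1-\varepsilon$, independently across players and rounds, where $0\le\varepsilon<1$. An intended $D$ never does. A contribution costs the contributor $c$ and gives $\beta=b/n$ to every member, including the contributor. We assume $\beta<c<b$ and write $\kappa=c-\beta$.

After each round a player observes only the *count* $y$, the total number of contributions. Another round follows with probability $\delta\in(0,1)$. A *strategy* assigns a probability of intending $C$ to each finite sequence of the player's own intentions and observed counts. There are no labels and no common randomization device. For $1\le k\le n-1$, the threshold strategy $T_k$ intends $C$ until a count falls below $k+1$, and intends $D$ thereafter.

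Two strategies are *equivalent* if, against every fixed sequence of numbers of contributions by the co-players, they generate the same distribution of the player's own contributions. Equivalent strategies can replace each other in any group without changing any payoff, so selection cannot separate them.

Let $W(\tau|\mu)$ be the expected total payoff of $\tau$ when each co-player independently uses the mutant strategy with probability $\mu$ and the incumbent strategy otherwise. An incumbent $\sigma$ is *evolutionarily stable* (an ESS) if, for every mutant $\tau$ not equivalent to $\sigma$,
$$W(\sigma|\mu)>W(\tau|\mu)\quad\text{for all sufficiently small }\mu>0 .$$
This is the definition used by Choi and Huhh, with the restriction on mutants removed.

When the count is zero, a player's own intention tells him nothing further about the others. We therefore describe each round by one of the $2n$ symbols
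$$0,\qquad (C,y)\ \ (1\le y\le n),\qquad (D,y)\ \ (1\le y\le n-1),$$
and call a finite sequence of symbols a *record*. A record is *clean* if it contains no symbol $(D,y)$. Each count history $h$ belongs to exactly one clean record, denoted $\hat h$.

For a strategy $\sigma$ that depends only on the record $g$, define its *plan* $x_\sigma$ by $x_\sigma(\emptyset)=1$ and
$$
\begin{aligned}
x_\sigma(g\,(C,y))&=x_\sigma(g)\,\sigma(g),\\
x_\sigma(g\,(D,y))&=x_\sigma(g)\,(1-\sigma(g)),\\
x_\sigma(g\,0)&=x_\sigma(g)\,(1-(1-\varepsilon)\sigma(g)).
\end{aligned}\tag{1}
$$
This is a version of the realization plan of von Stengel (1996).

**Lemma 1.** *Every strategy is equivalent to one that depends only on the record. Two such strategies are equivalent if and only if they have the same plan. In any group, the probability of a profile of records and contributions is the product of the players' plans at those records and a factor that does not depend on their strategies.*

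*Proof.* See Appendix A. ∎

From now on strategies depend only on records. Lemma 1 has two consequences.

First, a player's belief about the others depends on his record but not on his strategy. Finding a best reply is therefore a discounted decision problem whose states are records. A strategy is a best reply exactly when it uses only optimal intentions at the records that it reaches with positive probability.

Second, the payoff $u(\sigma_1;\sigma_2,\dots,\sigma_n)$ of player 1 is multilinear in the plans. With $d=x_\tau-x_\sigma$,
$$W(\tau|\mu)-W(\sigma|\mu)=u(d;\sigma,\dots,\sigma)+(n-1)\mu\,u(d;d,\sigma,\dots,\sigma)+O(\mu^2).\tag{2}$$
The remainder is zero when $n=2$.

We call a record $g$ *attainable* if $x_\sigma(g)>0$. We say that it *occurs* if it has positive probability when all $n$ players use $\sigma$.

**Lemma 2.** *Let $\sigma$ be an ESS.*

*(a) $\sigma$ is a best reply to itself.*

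*(b) Every attainable record occurs.*

*(c) If an attainable record $g$ contains the symbol $(D,n-1)$, then $\sigma(g)\in\{0,1\}$.*

*Proof.* Part (a) follows from (2). For the other parts, let $\tau$ differ from $\sigma$ only at an attainable record $g$. Then $\tau$ is not equivalent to $\sigma$.

(b) A group of $\sigma$-players and $\tau$-players behaves like a group of $\sigma$-players until somebody holds $g$. If $g$ does not occur, this never happens, and $W(\tau|\mu)=W(\sigma|\mu)$ for all $\mu$.

(c) Suppose that $0<\sigma(g)<1$. The payoff of $\tau$ against $\sigma$-players is affine in $\tau(g)$ and is maximal at an interior point, so it is constant. The choice between $\tau$ and $\sigma$ matters to a player only if he comes to hold $g$. In that event no co-player ever holds $g$, because all of them contributed in the round with symbol $(D,n-1)$. So mutant co-players act exactly like incumbents, and again $W(\tau|\mu)=W(\sigma|\mu)$ for all $\mu$. ∎

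### 2.2 The game without mistakes

**Proposition 1.** *If $\varepsilon=0$, there is no ESS for any $n\ge2$ and any $\delta\in(0,1)$.*

*Proof.* Let $\sigma$ be an ESS. By Lemma 2(b), after every attainable record each number $0,\dots,n-1$ of contributions by the co-players must have positive probability. Hence $0<\sigma(\emptyset)<1$, and the one-round records $(C,n-1)$ and $(D,n-1)$ are attainable.

A player holding $(C,n-1)$ knows that exactly one co-player holds $(D,n-1)$. By Lemma 2(c), that co-player's next action is deterministic. So it is impossible either that none of the co-players contributes or that all of them do. This is a contradiction. ∎

## 3 What One-Sided Mistakes Cannot Stabilize

### 3.1 Strategies that condition only on counts

Consider a mutant that follows $T_k$, except that it would resume cooperating if it saw a contribution after the breakdown. No such contribution is ever made, so the mutant is neutral. Longer memory and randomization do not repair this weakness.

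**Proposition 2.** *Let $\varepsilon>0$ and $n\ge2$. No strategy that depends only on the history of counts is an ESS. In particular, no pure strategy is an ESS.*

*Proof.* A pure strategy is equivalent to one that depends only on counts, since earlier counts determine its earlier intentions. Suppose that $\sigma$ is an ESS that depends only on counts.

If $\sigma(h)=0$ at a count history $h$ that occurs, then the symbol $(D,1)$ cannot follow, contrary to Lemma 2(b). By induction, every count history occurs and $\sigma(h)>0$ for all $h$.

The strategy cannot equal 1 on all extensions of a history, because permanent defection from there would then be profitable. So there is an $h$ with $\sigma(h)<1$, and there is an extension $h'$ of $(h,n-1)$ with $\sigma(h')<1$. Take the record with count history $h'$ whose only $D$-symbol is $(D,n-1)$, placed directly after $h$. It is attainable, and $\sigma$ randomizes there. This contradicts Lemma 2(c). ∎

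### 3.2 Groups of two

A stable strategy must therefore randomize and must remember its own choices. With two players even this is not enough.

**Proposition 3.** *If $n=2$, there is no ESS for any $\varepsilon\in[0,1)$ and any $\delta\in(0,1)$.*

*Proof.* See Appendix B. ∎

The proof first shows that unconditional cooperation would have to be a best reply to any ESS. It then builds a mutant whose copies withhold their contributions at the same moments. Simultaneous defections produce a count of zero, which leaves both records clean, and two such mutants do better together than the incumbent does against them.

## 4 An Evolutionarily Stable Strategy for Three or More Players

### 4.1 The strategy

Let $n\ge3$, put $\alpha=(n-1)\beta$, and assume $c<\alpha$. For a large integer $L$, set
$$L_1=L,\qquad L_m=\left\lfloor\frac{(\alpha-c/4)L}{(n-2)\beta}\right\rfloor\quad(2\le m\le n).$$

A player is a *volunteer* as long as his record is clean. So everybody starts as a volunteer, and a player loses that status permanently the first time he intends $D$ while somebody else contributes.

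All players compute a common state from the counts. It consists of an index $m\in\{1,\dots,n\}$, which is the apparent number of volunteers, and one of three phases: mutual cooperation $M_m$, service $S_{m,\ell}$, or election $E_m$. Put $S_{m,0}=M_m$. The *restart state* is $R_m=E_m$ for $m\ge2$, and $R_1=S_{1,L}$. Play begins in $M_n$.

| State | Intentions | Next state after count $y$ |
|---|---|---|
| $M_m$ | everybody $C$ | $M_m$ if $y=n$; $R_m$ otherwise |
| $S_{m,\ell}$, $1\le\ell\le L_m$ | volunteers $C$, others $D$ | $S_{m,\ell-1}$ if $y=m$; $R_m$ if $y<m$; $E_y$ if $y>m$ |
| $E_m$, $m\ge2$ | volunteers $C$ with probability $q(h)$, others $D$ | $E_m$ if $y=0$; $S_{y,L_y}$ if $y\ge1$ |

Here $h$ is the current count history, and the probabilities $q(h)\in(0,1/2]$ are still to be chosen. We call this strategy $\sigma_q$.

In words, a failure of cooperation starts a war of attrition among the volunteers. Those who end it remain volunteers and contribute alone for some time, after which everybody cooperates again. Once a single volunteer appears to be left, later failures are followed directly by his service.

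### 4.2 The stability of the strategy

**Proposition 4.** *Let $n\ge3$ and $n/(n-1)<b/c<n$. There are $L$ and $\delta_0<1$ with the following property. For every $\delta\in(\delta_0,1)$ there is an $\varepsilon_0>0$ such that, for every $\varepsilon\in(0,\varepsilon_0)$, some choice of $q$ makes $\sigma_q$ an ESS. Its payoff is $(b-c)/(1-\delta)-O(\varepsilon)$ as $\varepsilon\to0$ with $\delta$ fixed.*

*Proof.* See Appendix C. ∎

Three features of the strategy drive the result.

First, no player can ever exclude that all of his co-players are volunteers, because every low count could be the result of mistakes. Volunteers always intend $C$ with positive probability, so every attainable record occurs. This is the step that fails when $\varepsilon=0$.

Second, players randomize only when at least two volunteers are known to exist, which avoids the obstacle in Lemma 2(c). An apparently lone volunteer follows a pure rule. His service punishes the others because $\beta<b-c$, which is the assumption $c<\alpha$.

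Third, the service of two volunteers is almost as costly to each of them as serving alone. Mutants who tend to end an election at the same moment are therefore penalized. This device needs a third player: if $n=2$, service by two volunteers is simply mutual cooperation.

## 5 Conclusion

This study examined whether one-sided mistakes support cooperation when mutants are unrestricted. They do not stabilize threshold strategies, and they stabilize nothing in groups of two. With three or more players, $n/(n-1)<b/c<n$, a long enough game and rare enough mistakes, they allow an ESS with nearly full cooperation. The same game without mistakes has no ESS at all. Thus the thesis of Choi and Huhh survives in the full strategy space, but only for strategies that randomize and remember their own choices.

We have not settled the narrow range $1<b/c\le n/(n-1)$ for $n\ge3$, or the case of frequent mistakes. As in the usual definition, the invasion barrier may depend on the mutant, and we make no claim about a uniform barrier.

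## Appendix A. The Proof of Lemma 1

For a general strategy, define $x(g)$ as a sum over the private histories with record $g$. Each history contributes the product of the probabilities of its intentions, multiplied by $\varepsilon$ for each round with intention $C$ and count zero. Then $x$ satisfies (1), with $\sigma(g)$ equal to the corresponding weighted average of the strategy over those histories. So $x$ is the plan of a strategy that depends only on records.

Fix the numbers $j_1,j_2,\dots$ of contributions by the co-players. The probability that the player has the record $g=g_1\cdots g_t$ and makes the contributions $e_1,\dots,e_t\in\{0,1\}$ is
$$x(g)\prod_{s=1}^t\varphi(g_s;e_s,j_s),\tag{3}$$
where the only nonzero values of $\varphi$ are
$$\varphi((C,y);1,y-1)=1-\varepsilon,\quad \varphi((C,y);0,y)=\varepsilon,\quad \varphi((D,y);0,y)=1,\quad \varphi(0;0,0)=1 .$$
Hence strategies with the same plan are equivalent.

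The $2n\times2n$ matrix $\varphi$, indexed by symbols and by pairs $(e,j)$, is triangular with nonzero diagonal after reordering. Its tensor powers are therefore invertible. So the distributions of contributions against all sequences $(j_s)$ determine the plan.

Finally, the probability of a profile in a group is the product of the expressions (3) over its members. ∎

## Appendix B. The Proof of Proposition 3

By Proposition 1 we may assume $\varepsilon>0$. Suppose that $\sigma$ is an ESS. By Lemma 2(c), it is deterministic at every attainable record that is not clean.

**Step 1: every count history occurs.** Suppose that $h$ occurs with one player holding $g$. If $\sigma(g)>0$, then $g\,(C,2)$ occurs by Lemma 2(b). If $\sigma(g)=0$, then $g\,(D,1)$ occurs. So the partner can hold a record $g'$ with $\sigma(g')>0$, and $g'(C,2)$ occurs. In either case both players intend $C$ after $h$ with positive probability, so every count can follow $h$.

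**Step 2: $\sigma(\hat h)>0$ for every $h$.** Suppose that $\sigma(\hat h)=0$. After $(h,2)$ neither record is clean, so from then on both players act deterministically.

For an extension $h'$ of $(h,2)$, let $\Pi(h')$ be the finite nonempty set of pairs of records that occur with $h'$. Each pair in $\Pi(h')$ has at most one successor in $\Pi(h',y)$, and each pair in $\Pi(h',y)$ has a predecessor in $\Pi(h')$. Hence $|\Pi(h',y)|\le|\Pi(h')|$.

Choose $h^*$ to minimize $|\Pi|$. At every extension of $h^*$, every pair has a successor under the count 2, so both players intend $C$. Thus after $h^*$ the partner intends $C$ whatever the counts are. Permanent defection is then profitable, contrary to Lemma 2(a).

**Step 3: three best replies.** Let $\tau_0$ always intend $C$. It reaches only clean records, where $C$ is optimal by Step 2 and Lemma 2. So it is a best reply to $\sigma$.

Since $\tau_0$ is not a best reply to itself, there is a shortest clean record $g_1$ with $\sigma(g_1)<1$. Whenever one $\sigma$-player holds $g_1(C,2)$, so does the other. There is consequently a clean extension $g_2$ of $g_1(C,2)$ with $\sigma(g_2)<1$, for otherwise the partner would cooperate unconditionally from there on.

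For $i=1,2$, let $\tau_i$ intend $D$ at $g_i$, intend $C$ at all other clean records, and follow $\sigma$ elsewhere. Both strategies use only optimal intentions, so they are best replies as well.

**Step 4: an invader.** Let $Z(\tau,\tau')$ be the expected discounted number of intentions $D$ by both members of a pair. This is a symmetric bilinear function of the plans, and
$$u(\tau;\tau')+u(\tau';\tau)=(b-c)(1-\varepsilon)\Big(\frac{2}{1-\delta}-Z(\tau,\tau')\Big).\tag{4}$$
Let $\omega_i>0$ be the discounted probability that two $\tau_0$-players reach $g_i$. Then:

- $Z(\tau_0,\tau_0)=0$ and $Z(\tau_0,\tau_i)\ge\omega_i$.
- $Z(\tau_i,\tau_i)=2\omega_i$, because two $\tau_i$-players defect together, observe a zero, and keep clean records.
- $Z(\tau_1,\tau_2)=Z(\tau_1,\tau_0)$, because a $\tau_1$-partner prevents the count 2 after $g_1$, so that $g_2$ is never reached.

For $f=2x_{\tau_0}-x_{\tau_1}-x_{\tau_2}$ these facts give
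$$Z(f,f)=\sum_{i=1}^2\big(2\omega_i-2Z(\tau_0,\tau_i)\big)-2Z(\tau_0,\tau_2)<0 .$$
By (4), $u(f;f)>0$.

Now modify $\tau_0,\tau_1,\tau_2$ so that they switch to $\sigma$ after $T$ rounds. They remain best replies, and $u(f;f)>0$ still holds for large $T$. Their plans are now bounded by a constant multiple of $x_\sigma$.

For small $t>0$, the function $x_\sigma+tf$ is therefore nonnegative. It satisfies the linear relations implied by (1), so it is the plan of a strategy $\tau$. Since $u(f;\sigma)=0$, equation (2) gives
$$W(\tau|\mu)-W(\sigma|\mu)=\mu t^2u(f;f)>0 .$$
This contradicts stability. ∎

## Appendix C. The Proof of Proposition 4

We first solve a benchmark without mistakes (Lemma 3). We then control beliefs when $\varepsilon>0$ (Lemma 4), choose $q$ and find all best replies (Lemma 5), and determine the sign of the second term in (2) (Lemma 6).

Consider a focal player whose co-players use $\sigma_q$, and let $v$ be the number of volunteers among those co-players. We say that he is *inside* if $v=m-1$ and *outside* if $v=m$. Write $\psi(N,j,q)=\binom Nj q^j(1-q)^{N-j}$.

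In the *benchmark*, $\varepsilon=0$, the probability $q(h)$ equals a constant $q_m$ in state $E_m$, and the focal player starts either inside or outside. Whatever he does, he stays in one of these two positions. His position changes only when $m$ is reset, and he is then inside if he has just contributed and outside if he has not. So he faces a finite decision problem. The *prescribed policy* is to act as a volunteer when inside and as a non-volunteer when outside.

We measure payoffs as *losses* relative to $(b-c)/(1-\delta)$. In a round in which $j$ co-players contribute, the loss is $\beta(n-1-j)$ if the player contributes and $\kappa$ less if he does not. Under the prescribed policy the total loss is zero at $M_m$. At $S_{m,L_m}$, the total losses inside and outside are respectively
$$A_m=(n-m)\beta\sum_{t<L_m}\delta^t,\qquad B_m=\big((n-m)\beta-c\big)\sum_{t<L_m}\delta^t .$$
An inside player who intends $C$ at $E_m$, while the other volunteers use probability $q'$, loses
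$$a_m(q')=\alpha-\beta(m-1)q'+\delta\sum_{j\ge0}\psi(m-1,j,q')A_{j+1}.$$

Suppose that the others use $q$ now and $q'$ after a zero count, and that the player would intend $C$ after that zero. His gain from intending $C$ rather than $D$ now is
$$F_m(q,q')=-\kappa+\delta(1-q)^{m-1}\big(a_m(q')-A_1\big)+\delta\sum_{j\ge1}\psi(m-1,j,q)(B_j-A_{j+1}).$$

Two more quantities describe the interaction of two volunteers at $E_m$. Let $J$ be binomial with parameters $m-2$ and $q_m$, put $B_0=a_m(q_m)$, and define
$$
\begin{aligned}
G_m&=\delta\,\mathbb E\big[A_{J+2}-A_{J+1}-B_{J+1}+B_J\big],\\
X_m&=\beta+\delta\,\mathbb E\big[(1-q_m)(B_J-B_{J+1})+q_m(A_{J+1}-A_{J+2})\big].
\end{aligned}
$$
Thus $G_m$ is the amount by which one volunteer's gain from $C$ falls when the other switches from $D$ to $C$. The number $X_m$ is the benefit of that switch to the first volunteer.

**Lemma 3.** *There are $L$ and $\delta_0<1$ such that, for every $\delta\in(\delta_0,1)$, there are $q_2,\dots,q_n\in(0,1/2)$ with the following properties.*

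*(a) $F_m=0$ and $|\partial_2F_m|<\frac12|\partial_1F_m|$ at $(q_m,q_m)$.*

*(b) The prescribed policy is optimal in the benchmark. Except for an inside player at an election, the prescribed intention is the only optimal one.*

*(c) $X_m>0$ and $G_m>X_m/(2(1-q_m))$.*

*Proof.* We verify the required inequalities at $\delta=1$ for large $L$. The root in (a) is simple, and all the losses involved are continuous at $\delta=1$. So the inequalities persist for $\delta$ near 1.

At $\delta=1$,
$$A_1=\alpha L,\qquad B_1=(\alpha-c)L,\qquad A_2=(\alpha-c/4)L+O(1).$$
All $A_j$ and $B_j$ are $O(L)$, and $A_j\le A_2$ for $j\ge2$.

(a) As $L\to\infty$, the polynomial $F_m(s/L,s'/L)$ converges coefficient by coefficient to
$$b-c-\frac{(m-1)c}{4}\,(3s+s').$$
So $F_m(q,q)$ has a simple root $q_m\sim(b-c)/((m-1)cL)$, at which $\partial_2F_m/\partial_1F_m\to1/3$.

(b) By (a), an inside player is indifferent at $E_m$, and his loss there is $a_m(q_m)=\alpha L+O(1)$. For $m<n$, the loss $\bar a_m$ of an outside player at $E_m$ satisfies
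$$\bar a_m=b-c-\beta mq_m+\delta(1-q_m)^m\bar a_m+\delta\sum_{j\ge1}\psi(m,j,q_m)B_j .$$
At $\delta=1$ this gives
$$\bar a_m=\frac{b-c}{mq_m}+B_1+o(L)=(\alpha-c/m)L+o(L).$$

It suffices to check that each single deviation strictly increases the loss.

- At $M_m$, defection saves $\kappa$ and leads to $R_m$. There the loss in either position is at least $(\alpha-c)L+o(L)$, and $\alpha>c$.
- Inside at $S_{m,\ell}$, defection saves $\kappa$ and leads to $R_m$ instead of $S_{m,\ell-1}$. For $m=1$ this adds at least $\alpha>\kappa$ to the loss. For $m\ge2$ it adds at least $a_m(q_m)-A_2=cL/4+O(1)$.
- Outside at $S_{m,\ell}$, a contribution costs $\kappa$ and puts the player inside at $E_{m+1}$, with loss $\alpha L+O(1)$. Conforming leads to a loss of at most $\max\{B_1,A_2\}\le(\alpha-c/4)L$.
- Outside at $E_m$, a contribution increases the loss by
$$\kappa+(1-q_m)^m(A_1-\bar a_m)+\sum_{j\ge1}\psi(m,j,q_m)(A_{j+1}-B_j)=cL/m+o(L).$$

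(c) Since $\Pr(J\ge1)=O(1/L)$, we have $G_m=3cL/4+O(1)$ and $X_m=cL+O(1)$. ∎

From now on $L$ and $\delta\in(\delta_0,1)$ are fixed. Constants may depend on $n,b,c,L$ and $\delta$, but not on $\varepsilon$ or on the history.

Let $H$ be the set of count histories that end in an election state. Let $\mathcal Q$ be the set of functions $q$ on $H$ with $|q(h)-q_m|\le\sqrt\varepsilon$ whenever $h$ ends in $E_m$. We take $\varepsilon$ so small that these probabilities are at most $1/2$ and bounded away from zero.

We repeatedly use the following *coupling estimate*. Start from any state and any set of volunteers, and fix any continuation strategy of the focal player. Replacing $\varepsilon$ by zero changes the outcome of a round with probability at most $n\varepsilon$, so it changes his continuation payoff by $O(\varepsilon)$. Replacing $q\in\mathcal Q$ by the constants $q_m$ likewise changes it by $O(\sqrt\varepsilon)$.

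**Lemma 4.** *Let $q\in\mathcal Q$ and $0<\varepsilon<1/n$. Every attainable record of $\sigma_q$ occurs. Given such a record, let $\pi$ be the distribution of $v$. Put $v_0=m-1$ if the record is clean and $v_0=m$ otherwise. Then*
$$\pi(v)=0\ \ (v<v_0),\qquad \pi(v+1)\le n^2\varepsilon\,\pi(v)\ \ (v\ge v_0).\tag{5}$$
*In particular, $\pi(v_0)=1-O(\varepsilon)$.*

*Proof.* With positive probability all co-players have intended $C$ in every round so far. Their mistakes can then produce any numbers of contributions. This proves the first claim.

We prove (5) by induction, starting from $v=v_0=n-1$. If $N$ players intend $C$, with $y\le N<n$, then raising $N$ by one multiplies the likelihood of the count $y$ by
$$\frac{(N+1)\varepsilon}{N+1-y}\le n\varepsilon.\tag{6}$$
There are four cases.

- In mutual cooperation, $v$ does not change and the count is independent of it.
- In service, $v$ does not change. The count shows that there are at least $y$ volunteers, and the new index is $\max\{m,y\}$. By (6), the ratios in (5) can only fall.
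- In an election with count zero, $v$ does not change. The likelihood $(1-(1-\varepsilon)q(h))^v$ decreases in $v$, so the ratios again fall.
- In an election with count $y\ge1$, the new value $v'$ is the number of co-players who intended $C$. Since $q(h)\le1/2$, we have $\psi(v,v'+1,q(h))\le n\,\psi(v,v',q(h))$. So the ratios of successive probabilities of $v'$ are at most $n$ before the count is observed, and at most $n^2\varepsilon$ afterwards by (6). The smallest possible $v'$ is $y-1$ if the focal player intended $C$, and $y$ otherwise. ∎

Call the clean records $\hat h$ with $h\in H$ *free*.

**Lemma 5.** *For all small $\varepsilon>0$ there is a $q\in\mathcal Q$ such that the best replies to $\sigma_q$ are, up to equivalence, exactly the strategies that agree with $\sigma_q$ at all records that are not free.*

*Proof.* Let $\sigma_q^C$ intend $C$ at free records and agree with $\sigma_q$ elsewhere. Let $\Gamma_h(q)$ be the gain from intending $C$ rather than $D$ at $\hat h$, for a player who uses $\sigma_q^C$ afterwards against co-players using $\sigma_q$. By Lemma 4 and the coupling estimate,
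$$\Gamma_h(q)=F_m\big(q(h),q(h0)\big)+O(\varepsilon),$$
where $h$ ends in $E_m$ and $h0$ is $h$ followed by a zero count.

Define
$$\Phi(q)(h)=q(h)-\frac{\Gamma_h(q)}{\partial_1F_m(q_m,q_m)} .$$
Taylor's formula and Lemma 3(a) give $|\Phi(q)(h)-q_m|\le\frac12\sqrt\varepsilon+O(\varepsilon)$. So $\Phi$ maps $\mathcal Q$ into itself for small $\varepsilon$.

The set $\mathcal Q$ is convex and compact in the product topology. Each $\Gamma_h$ is continuous, being a uniform limit of continuous functions of finitely many coordinates. By the Schauder–Tychonoff theorem, $\Phi$ has a fixed point $q$. At this point $\Gamma_h(q)=0$ for all $h\in H$. Write $\sigma=\sigma_q$.

A single deviation from $\sigma_q^C$ at a free record now leaves the continuation payoff unchanged. Because of discounting, all strategies that agree with $\sigma$ off the free records therefore have the same continuation payoff at every attainable record.

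Next take an attainable record that is not free. By Lemma 4, with probability $1-O(\varepsilon)$ the player is inside if the record is clean and outside if it is not. Let $U$ be the benchmark value of that state and position. By the coupling estimate, $\sigma$ earns at least $U-O(\sqrt\varepsilon)$. By Lemma 3(b), every continuation that begins with the other intention earns at most $U-\gamma+O(\sqrt\varepsilon)$, where $\gamma>0$ is a constant. For small $\varepsilon$, the other intention is not optimal.

A best reply exists, since the decision problem is discounted and has finitely many actions. By induction on the round, every best reply stays among the attainable records and agrees with $\sigma$ at those that are not free. All strategies of this kind earn the same payoff, so all of them are best replies. ∎

**Lemma 6.** *For all small $\varepsilon>0$, the strategy $\sigma$ of Lemma 5 satisfies $u(d;d,\sigma,\dots,\sigma)<0$ whenever $d=x_\tau-x_\sigma\ne0$ and $\tau$ is a best reply to $\sigma$.*

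*Proof.* **Coordinates.** We may assume that $\tau$ agrees with $\sigma$ off the free records. For $h\in H$, take the two strategies obtained from $\sigma$ by fixing the intention at $\hat h$ to be $C$ and to be $D$. Let $e_h$ be the first plan minus the second. Telescoping the products that result from (1) gives
$$d=\sum_{h\in H}\xi_he_h,\qquad \xi_h=\frac{x_\tau(\hat h)}{x_\sigma(\hat h)}\big(\tau(\hat h)-q(h)\big).$$
Only finitely many terms are nonzero at each record.

With probabilities taken in a group of $\sigma$-players, put
$$\rho(h)=\delta^{|h|}\Pr(h),\qquad w(h)=\delta^{|h|}\Pr(h\text{ and players 1 and 2 are volunteers}).$$
There are at least two volunteers at every election. By symmetry,
$$\rho(h)/n^2\le w(h)\le\rho(h).\tag{7}$$
Define
$$z_h=\xi_h\sqrt{w(h)},\qquad K(h,h')=\frac{u(e_h;e_{h'},\sigma,\dots,\sigma)}{\sqrt{w(h)w(h')}} .$$
We will find a constant $\gamma'>0$ such that, for small $\varepsilon$ and every finitely supported $z$,
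$$\sum_{h,h'}K(h,h')z_hz_{h'}\le-\gamma'\|z\|^2,\tag{8}$$
where $\|z\|^2=\sum_hz_h^2$.

**A general bound.** The function $e_h$ vanishes unless the count history extends $h$. Moreover, $|e_h|$ is at most a constant times $x_\sigma$, because $q(h)$ is bounded away from 0 and 1. Hence $K(h,h')=0$ unless one history extends the other.

If $h'$ extends $h$ by $r\ge0$ rounds, then the numerators of $K(h,h')$ and $K(h',h)$ are $O(\rho(h'))$. By (7), there is a constant $\Lambda$ with
$$|K(h,h')|+|K(h',h)|\le\Lambda\,\delta^{r/2}\sqrt{\Pr(h'\mid h)}.\tag{9}$$

**Different elections.** For $r\ge1$, let $N_r(h)$ be the set of members of $H$ that extend $h$ by $r$ rounds, other than $h0^r$. If no mistake happens in those rounds, the first positive count $y$ leaves exactly $y$ volunteers, and the group does not return to an election. Therefore $\Pr(N_r(h)\mid h)\le nr\varepsilon$.

For fixed $r$, the sets $N_r(h)$ are disjoint. By (9) and two applications of the Cauchy–Schwarz inequality, all pairs with $h'\in N_r(h)$, taken in both orders, contribute at most
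$$\sum_{r\ge1}\Lambda\,\delta^{r/2}\sqrt{nr\varepsilon}\;\|z\|^2=O(\sqrt\varepsilon)\,\|z\|^2\tag{10}$$
to the left side of (8).

**The same election.** The remaining pairs consist of $h$ and $h0^r$, with $r\ge0$. Let $h$ end in $E_m$, and condition on the event that defines $w(h)$. This reweights the distribution in Lemma 4 by a factor proportional to $v$, where $v\ge m-1\ge1$. So there are exactly $m$ volunteers with probability $1-O(\varepsilon)$.

By the coupling estimate, for each fixed $r$ the entries $K(h,h0^r)$ and $K(h0^r,h)$ converge to their benchmark values as $\varepsilon\to0$, uniformly in $h$. We now compute these values. Put
$$\theta=\delta(1-q_m)^m,\qquad X'=X_m/(1-q_m).$$
In the benchmark $w(h0^r)=\theta^rw(h)$, and the entries are as follows.

- $K(h,h)=-G_m$, by the definition of $G_m$.
- $K(h0^r,h)=0$ for $r\ge1$. Player 2's earlier intention affects only the probability of reaching $h0^r$, and player 1 is indifferent there.
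- $K(h,h0^r)=-X'\theta^{r/2}$ for $r\ge1$. If player 1 intends $C$ at $h$, then $h0^r$ is not reached. If he intends $D$, it is reached with discounted probability $\theta^r/(1-q_m)$, and player 2's switch there is worth $X_m$ to him.

The set $H$ is a disjoint union of chains $h,h0,h00,\dots$. Index one chain by $t=0,1,\dots$. The benchmark quadratic form on it is
$$
-G_m\sum_tz_t^2-X'\sum_{t<t'}\theta^{(t'-t)/2}z_tz_{t'}
=-\Big(G_m-\frac{X'}2\Big)\sum_tz_t^2-\frac{X'}2\sum_{t,t'}\theta^{|t-t'|/2}z_tz_{t'} .
$$
The matrix $(\theta^{|t-t'|/2})$ is positive semidefinite, since it is the covariance matrix of a stationary first-order autoregression. By Lemma 3(c), the form is at most $-2\gamma'\sum_tz_t^2$, for a constant $\gamma'>0$ that can be taken independent of $m$.

Let $\Delta_r$ be the supremum over $h$ of the combined errors in $K(h,h0^r)$ and $K(h0^r,h)$ relative to the benchmark. Replacing the benchmark entries by the true ones changes the quadratic form by at most $\sum_r\Delta_r\|z\|^2$. Each $\Delta_r$ tends to zero with $\varepsilon$, and $\Delta_r=O(\delta^{r/2})$ by (9). Hence $\sum_r\Delta_r\to0$. Together with (10), this proves (8).

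**Arbitrary best replies.** Let $\tau_T$ follow $\tau$ for $T$ rounds and $\sigma$ thereafter. Its coefficients equal $\xi_h$ for $|h|<T$ and vanish otherwise, so (8) applies to it. Since $d\ne0$, some $z_{h^*}$ is nonzero. Letting $T\to\infty$ gives
$$u(d;d,\sigma,\dots,\sigma)\le-\gamma'z_{h^*}^2<0 .\qquad∎$$

We can now prove Proposition 4.

*Proof.* Choose $L$ and $\delta_0$ as in Lemma 3, and fix $\delta\in(\delta_0,1)$. Take $\varepsilon>0$ small enough for Lemmas 4–6, and let $\sigma$ be the strategy of Lemma 5. It is a best reply to itself.

Let $\tau$ be a strategy not equivalent to $\sigma$. If $\tau$ is not a best reply, the first term of (2) is negative. If it is a best reply, the first term vanishes and the second is negative by Lemma 6. In both cases $W(\tau|\mu)<W(\sigma|\mu)$ for all small $\mu>0$, so $\sigma$ is an ESS.

Finally, play begins in $M_n$ and remains there until the first mistake. By the coupling estimate, the payoff is $(b-c)/(1-\delta)-O(\varepsilon)$. ∎
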